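# A DICHOTOMY FOR FINITE STATE MULTI-ARMED BANDIT PROBLEMS WITH A TERMINAL REWARD

Claude

*Autonomous unpublished manuscript*

Independent finite Markov projects are advanced one at a time, at a cost and without discounting. On stopping, one collects a fixed nondecreasing function, given by a finite table, of the numbers of projects that have ended with each outcome. If this function is a constant plus the sum of the $L$ best prizes, some of them held from the start, then one linear program per state solves the problem, as is essentially known. We prove that for every other such function the exact problem is EXPTIME-complete.

**1. Introduction.** There are $N$ independent projects, and project $\nu$ has $K_\nu$ live states. Engaging a project in state $i$ costs $c_i\ge0$. The project then moves to a live state $j$ with probability $p_{ij}$, or ends with outcome $s\in\{0,1,\dots,d\}$ with probability $a_{is}$. Outcome $0$ means that nothing is obtained. Idle projects do not move, and a project that is engaged repeatedly ends with probability one.

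A state $x$ lists the live state or the outcome of each project, and $n(x)=(n_1,\dots,n_d)$ counts the nonzero outcomes. The controller observes $x$ and either engages a live project or stops. With $\tau$ the time of stopping and $c(t)$ the cost paid at time $t$, the value is

$$V(x)=\max E\Big[R\big(n(x(\tau))\big)-\sum_{t<\tau}c(t)\ \Big|\ x(0)=x\Big].$$

Throughout, $R$ is fixed and satisfies the following assumption.

(A) *$R$ is rational valued and nondecreasing, and for some integer $L_0\ge1$ it depends only on the numbers $\min(n_s,L_0)$.*

The input consists of the projects, with rational data in binary, and the initial state. We call $R$ a *prize sum* if there are $L\ge1$ and nonnegative rationals $w_1,\dots,w_d,\theta_1,\dots,\theta_L$ such that, up to an additive constant, $R(n)$ is the sum of the $L$ largest entries of the list

$$\theta_1,\dots,\theta_L,\quad n_1\text{ copies of }w_1,\ \dots,\ n_d\text{ copies of }w_d.\tag{1}$$

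The discounted bandit problem of Gittins and Jones (1974), with rewards $r_i$ and discount factor $\alpha$, is a case with $d=L=1$. To see this, let each engagement yield the prize with probability $1-\alpha$, put $c_i=\max_jr_j-r_i$, and make the prize large. Chen and Katehakis (1986) solved that problem by linear programs with $\sum K_\nu^2$ constraints in all, against $N\prod K_\nu$ for the general method. We ask for which rewards the product can be replaced by a sum, by linear programming or by any other means.

The answer, under (A), is that this is possible for prize sums and for nothing else. For every other $R$, comparing $V(x)$ with a given number is EXPTIME-complete, and finding an optimal action is EXPTIME-hard. For a large fixed number $N$ of projects, inputs of length $\ell$ require deterministic time $\ell^{\Omega(N)}$, while the product linear program takes time $\ell^{O(N)}$. These bounds concern exact solution and use no unproved hypothesis. Three rewards on the hard side are:

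- one unit if at least two projects succeed;
- one unit for each of two kinds of outcome that is obtained at least once;
- the best prize plus half of the second best, with prizes $1$ and $2$.

The tractable side is due in substance to Weitzman (1979), Whittle (1980), Dumitriu, Tetali and Winkler (2003) and Gupta *et al.* (2019). For projects that end in one step, Olszewski and Weber (2015) studied which rewards admit a rule like Weitzman's, and Choi (2026) showed that gross substitutes is necessary for a uniformly optimal index rule. Such results exclude a form of policy but leave other algorithms open. The hardness results of Papadimitriou and Tsitsiklis (1999) for restless bandits and of Fu, Li and Liu (2023) for optional inspection let idle projects move or give a project several actions. Here the projects are ordinary frozen Markov chains. Lower bounds with a growing exponent were obtained for pebble games by Adachi, Iwata and Kasai (1984).

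Section 2 treats prize sums, and §3 shows that every other reward has a local defect. Section 4 constructs one hard problem, and §5 embeds it at any defect.

**2. Linear programs for prize sums.** Let $R$ be a prize sum with additive constant $0$, and put $w_0=0$. For one project and $m\ge0$, let $\phi_i(m)$ be the optimal value from state $i$ when stopping pays the larger of $m$ and the prize obtained. Then

$$\phi_i(m)=\max\Big\{m,\ -c_i+\sum_sa_{is}\max(m,w_s)+\sum_jp_{ij}\phi_j(m)\Big\}.\tag{2}$$

The function $\phi_i$ is convex and piecewise linear, has slopes in $[0,1]$, and equals $m$ for large $m$. Define the index $M(i)=\min\{m\ge0:\phi_i(m)=m\}$. We include the next lemma for completeness. Part (a) adapts the program of Chen and Katehakis, and the proof of (b) follows Whittle.

LEMMA 1. a. *$M(k)$ is the value of the linear program*

$$\text{minimize } z\quad\text{subject to}\quad y_i-\sum_jp_{ij}y_j-\sum_sa_{is}\hat y_s\ge-c_i,\quad \hat y_s+z\ge w_s,\quad y_k=0,\quad y,\hat y,z\ge0 .$$

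b. *It is optimal to engage a live project of largest index if that index exceeds the $L$th largest entry of (1), and otherwise to stop.*

c. *$V(x)$ can be computed in polynomial time.*

PROOF. a. Fix $z$ and omit the constraint $y_k=0$. The least solution is then $\hat y_s=(w_s-z)^+$, $y_i=\phi_i(z)-z$. So $z$ is feasible exactly when $\phi_k(z)=z$.

b. The right derivative of $\phi_i$ is the distribution function of a variable $\Gamma_i\in[0,M(i)]$, and $\phi_i(m)=E\max(m,\Gamma_i)$. Attach such a variable independently to each live project, and attach its prize to each ended project. Let $\bar V(x)$ be the expected sum of the $L$ largest among these numbers and $\theta_1,\dots,\theta_L$. Clearly $\bar V\ge R$, with equality when the rule stops.

Condition on all the numbers except that of project $\nu$, and let $m$ be the $L$th largest of them. The conditional expectation of the sum is $\phi_{x_\nu}(m)$ plus a term independent of $x_\nu$. By (2), engaging $\nu$ and then receiving $\bar V$ is worth at most $\bar V(x)$. If the rule selects $\nu$, then $m\le M(x_\nu)$ and $M(x_\nu)>0$. The second term of (2) then attains the maximum, by continuity when $m=M(x_\nu)$, and we have equality. Hence $\bar V=V$ and the rule is optimal.

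c. Between consecutive indices and prizes the stopping set in (2) is constant, so the slopes of $\phi_i$ come from linear systems. Also $\bar V(x)=\int_0^\infty E\min(L,Z_y)\,dy$, where $Z_y$ counts the numbers above $y$. The integrand has polynomially many steps, and $Z_y$ is a sum of independent indicators. ∎

**3. Rewards that are not prize sums.** Write $n+s$ for $n$ with one more outcome $s$, and put

$$D_s(n)=R(n+s)-R(n),\qquad h_{st}(n)=D_s(n)-D_s(n+t).$$

Then $h_{st}=h_{ts}\le\min(D_s,D_t)$. We say that $R$ has a *defect* at $n$ if one of the following holds there for some $s,t$:

(i) $h_{st}<0$, where $s=t$ is allowed;

(ii) $0\le h_{ss}<h_{st}$;

(iii) $0\le h_{st}<\min(h_{ss},h_{tt})$.

LEMMA 2. *Suppose that $R$ has no defect and is not a prize sum. Then there are $n,s,t$ and a rational $\pi>D_s(n+s)$ such that*

$$R'(\cdot)=\max\{R(\cdot),\ R(\cdot+s)-\pi\}$$

*has a defect of type* (iii) *at $n$ for the pair $s,t$.*

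PROOF. Write $h_s=h_{ss}$. Since there is no defect, $h_{st}=\min(h_s,h_t)\ge0$ everywhere. In particular each $D_s$ is nonincreasing. Suppose first that for some $n,s,t$

$$h_t(n)<h_s(n)\quad\text{and}\quad h_t(n)<D_t(n).\tag{3}$$

Then $D_t(n+t)>0$, and

$$h_s(n+t)\ge D_s(n+t)-D_s(n+s)=h_s(n)-h_t(n)>0 .$$

So if $h_t(n+t)=0$, then (3) holds at $n+t$. This cannot be repeated indefinitely, because $D_t$ vanishes once $n_t\ge L_0$. We may therefore assume (3) together with $h_t(n+t)>0$, and then $h_{st}(n+t)>0$.

Choose a rational $\zeta$ with $0<\zeta<\min\{h_s(n)-h_t(n),\,h_{st}(n+t)\}$, and put $\pi=D_s(n+t)-\zeta$. Then $\pi>D_s(n+s)$. The function $R'-R=(D_s-\pi)^+$ equals $h_t(n)+\zeta$ at $n$ and $\zeta$ at $n+t$. It vanishes at $n+s$, $n+s+s$, $n+s+t$ and $n+t+t$. Hence, at $n$,

$$h'_{st}=0,\qquad h'_{ss}=h_s-h_t-\zeta>0,\qquad h'_{tt}=\zeta>0,$$

as required.

It remains to show that $R$ is a prize sum if (3) never holds. In that case $h_{st}=\min(h_s,D_t)$ for all $s,t$, so

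$$D_t(n+s)=\big(D_t(n)-h_s(n)\big)^+.$$

Put $w_t=D_t(0)$, number the outcomes so that $w_1$ is largest, and let $\theta(n)=w_1-D_1(n)$. Induction on $n$ gives $D_t(n)=(w_t-\theta(n))^+$ and $\theta(n+s)=\theta(n)+h_s(n)$. Since $D_1\ge D_s\ge h_s$, we also have $h_s=h_{s1}=h_{1s}=\min(h_1,D_s)$. With $\mathbf e=(1,0,\dots,0)$ this reads

$$\theta(n+s)=\min\{\theta(n+\mathbf e),\ \max(\theta(n),w_s)\}.\tag{4}$$

Fix $y\in[0,w_1)$. By (4), the truth of $\theta(n)\le y$ is unchanged if we delete from $n$ an outcome with $w_s\le y$, or replace an outcome with $w_s>y$ by outcome $1$. Thus $\theta(n)\le y$ if and only if $\theta(k\mathbf e)\le y$, where $k=\sum_{s:w_s>y}n_s$.

Put $L=L_0$ and $\theta_j=\theta((j-1)\mathbf e)$. This sequence is nondecreasing and equals $w_1$ for $j>L$. So $\theta_{k+1}\le y$ exactly when fewer than $L$ entries of (1) exceed $y$. It follows that $\theta(n)$ is the $L$th largest entry of (1). The sum of the $L$ largest entries therefore has increments $(w_t-\theta(n))^+$, which are those of $R$. ∎

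**4. A hard completion problem.** Let $y$ encode a deterministic Turing machine, an input, and a time bound $H$ in binary. Put $b(y)=1$ if the machine accepts within $H$ steps, and $b(y)=0$ otherwise. Computing $b(y)$ is EXPTIME-complete.

We use the following theorem of Goldwasser, Kalai and Rothblum (2015). *Every language in P has a public coin interactive proof, with perfect completeness and soundness error at most $1/2$, whose verifier uses logarithmic space and polynomial time.*

Apply it to the language $\{(y,b,1^H):b=b(y)\}$, and simulate the padding by a counter. This gives a fixed verifier for claims $b=b(y)$. It has a work tape of length $O(\log(|y|+H))$ and halts in $(|y|+H)^{O(1)}$ steps. At each step it receives a bit from the prover and then a fair coin, which the prover sees. A true claim is always accepted if the prover acts suitably. A false claim is rejected with probability at least $1/2$, whatever the prover does.

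A *trigger system* consists of $N$ finite Markov chains that never end and are moved one at a time. Each state $i$ has an integer weight $b_i$ and a set $I_i=\{l_i,l_i'\}$ of one integer or two consecutive integers. Put

$$B(x)=\sum_\mu b_{x_\mu},\qquad B_\nu(x)=B(x)-b_{x_\nu}.$$

A move of chain $\nu$ at $x$ is *legal* if $B_\nu(x)\in I_{x_\nu}$.

LEMMA 3. *From $y$ one can construct in polynomial time a trigger system with $N=O(1+\log H/\log|y|)$ chains, a state $x$, an integer $T$ in binary, and two chains $\nu_0,\nu_1$ whose moves at $x$ are legal and deterministic, such that the following hold from $x$.*

a. *Some strategy begins with $\nu_{b(y)}$ and makes only legal moves.*

b. *A strategy that begins with any other chain makes an illegal move among its first $T$ moves with probability at least $1/2$.*

PROOF. We first write the verifier as a program without branches, and then enforce the program by weights.

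*Registers.* A cyclic register has positions $0,\dots,M-1$, where $M\ge2$. It advances by adding $1$ modulo $M$, and only position $0$ is marked. The *coin* is a register with five positions. It advances along $o\to u\to u'\to o$ or along $o\to v\to v'\to o$, choosing fairly at $o$. Its marked positions are $u$ and $v'$. The coin and one cyclic register $Z$ have sign $\sigma=+1$. The other registers are cyclic, have sign $\sigma=-1$, and are called *cells*. There are three instructions.

- tick$(\nu)$ advances $\nu$.
- option$(\nu)$ lets the controller advance $\nu$ or leave it. Advancing from a marked position is a failure.
- link$(\mu,\nu)$, with $\mu$ positive and $\nu$ negative, fails if $\mu$ is marked and $\nu$ is not. Otherwise it advances both.

*Subroutines.* For a cyclic register with $M$ positions, let free$(\nu)$ be $2M$ repetitions of option$(\nu)$, tick$(\nu)$. Of two consecutive options at least one can be taken. So the controller can set $\nu$ to any position.

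Let $F$ map the positions of $Z$ to those of a cell $X$. For each position $a$ of $Z$ in turn, use ticks to subtract $a$ from $Z$ and $F(a)$ from $X$, apply link$(Z,X)$, and use ticks to restore both registers. This sequence changes nothing, and it avoids failure exactly when $X=F(Z)$. We call it a *check*.

Let the positions of $Z$ code pairs of positions of two cells $X,X'$. To perform an assignment $(X,X')\leftarrow F(X,X')$, free $Z$ and check that it codes $(X,X')$. Then free $X$ and $X'$, and check that they equal $F$ of the coded pair.

Finally let $X_0$ be a cell with two positions, and let the coin be at $o$. The sequence tick(coin), free$(X_0)$, link(coin,$X_0$), link(coin,$X_0$) forces $X_0=0$ on one branch of the coin and $X_0=1$ on the other.

*The program.* Store the work tape in cells $X_1,\dots,X_q$, in blocks of $\lceil\log|y|\rceil$ symbols. A further cell $Y$ holds the control state, the claim, the head positions, the two current bits and a flag. Every register has $|y|^{O(1)}$ positions, and $q=O(1+\log H/\log|y|)$.

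Initially $X_0=1$. The program begins with option$(X_0)$ and copies $X_0$ into $Y$ as the claim. It then repeats the following round forever.

1. Free $X_0$ and copy it into $Y$ as the prover's bit.
2. Toss the coin into $X_0$, copy it into $Y$, and clear the flag.
3. For $j=1,\dots,q$, make an assignment to $(Y,X_j)$. If the flag is clear and the work head is in block $j$, it performs one step of the verifier and sets the flag. Otherwise it does nothing.
4. Assign to $X_0$ the indicator of rejection, and check that $X_0=0$.

A verifier that has halted idles. The program has polynomial length.

*The chains.* Number the registers $1,2,\dots$. Each position of register $\nu$ gives two states. The *closed* state has weight $0$ and set $\{20\nu,20\nu+1\}$, and it moves to the open state. The *open* state has weight $2\sigma_\nu$ if the position is marked and $\sigma_\nu$ otherwise. Its set is $\{20\nu+10,20\nu+11\}$, and it moves to the closed state of the next position. All registers start closed.

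One more chain, the *driver*, runs deterministically through the program. Each instruction contributes the following states, written as (weight; set).

| Instruction | States of the driver |
|---|---|
| tick$(\nu)$ | $(20\nu;\{\sigma_\nu,2\sigma_\nu\}),\ (20\nu+10;\{0\})$ |
| option$(\nu)$ | $(20\nu;\{0,\sigma_\nu\}),\ (20\nu+10;\{0\})$ |
| link$(\mu,\nu)$ | $(20\mu;\{1,2\}),\ (20\nu-1;\{-1,0\}),\ (20\nu+9;\{1,2\}),\ (20\mu+10;\{0\})$ |

Follow a sequence of legal moves by induction. At most two registers are open, and if there are two they have opposite signs. So the sum seen by a register is within $2$ of the driver's weight. Each driver state therefore permits just one register move: opening $\nu$ at weights $20\nu-1$ and $20\nu$, or closing $\nu$ at weights $20\nu+9$ and $20\nu+10$.

The driver's own set makes it wait for that move, except when an option is declined. After that move the driver can proceed, with two exceptions. In an option taken at a marked position it sees $2\sigma_\nu$. In the second state of a link, with $\mu$ marked and $\nu$ unmarked, it sees $1$. In both cases no legal move remains.

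Thus legal play is exactly an execution of the program, with at most eight moves per instruction, and a failure forces an illegal move. Let $\nu_0$ be the chain of $X_0$ and $\nu_1$ the driver. These are the only legal first moves, and $\nu_b$ makes the claim $b$. Parts (a) and (b) follow from completeness and soundness, with $T$ large enough to cover the verifier's running time. ∎

A *completion problem* consists of projects with positive costs and a penalty $C>0$. One must either finish all the projects, or give up at some time and pay $C$. Problems of this kind go back to Roberts and Weitzman (1981). Let $W(x)$ be the expected cost of finishing everything, and let $P_\nu$ denote expectation after one engagement of $\nu$. Then $P_\nu W=W-c_{x_\nu}$. The least expected cost is $W-U$, where $0\le U\le W$ and

$$U(x)=\max\Big\{(W(x)-C)^+,\ \max_{\nu\text{ live}}P_\nu U(x)\Big\}.\tag{5}$$

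LEMMA 4. *From $y$ one can construct in polynomial time a completion problem with $N$ projects, $N$ as in Lemma 3, together with states $x,x'$, projects $\nu_0,\nu_1$ and rationals $z$ and $\eta\in(0,1)$, such that the following hold.*

a. *$U(x')=z$ if $b(y)=1$, and $U(x')\le z-\eta^5/4$ if $b(y)=0$.*

b. *In (5) at $x$, the term of $\nu_{b(y)}$ exceeds every other term by at least $\eta^5/4$.*

c. *$W$, $C$ and the expected number of engagements are at most $\Lambda=4N^2/\eta$, from every state and under every policy.*

PROOF. Take the system of Lemma 3, with transition probabilities $Q_{ij}$. Let $\beta\ge1$ be an integer bounding all $|b_i|,|l_i|,|l_i'|$. Put $\eta=1/(1000N\beta T)$ and $\alpha=1-\eta$. Define $v_i$ and $J_i$ by

$$v_i=\tfrac14+\eta\Big[2\Big(b_i-\alpha\sum_jQ_{ij}b_j\Big)+\eta(l_i+l_i')\Big],$$

$$v_iJ_i=\tfrac14+\tfrac\eta4\Big(b_i-\alpha\sum_jQ_{ij}b_j\Big)+\eta^3\Big[b_i^2-\alpha\sum_jQ_{ij}b_j^2-\eta\, l_il_i'\Big].$$

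Then $0.24<v_i<0.26$ and $0.9<J_i<1.1$.

Each chain becomes a project. From $i$ it moves to $j$ with probability $\alpha Q_{ij}$, moves to a new state $i^*$ with probability $\eta v_i$, and otherwise ends. From $i^*$ it ends in one step, at cost $2N+J_i$. The cost at $i$ is

$$c_i=\eta\big(2N(1-v_i)-v_iJ_i\big)+\eta^2\Big(b_i-\alpha\sum_jQ_{ij}b_j\Big)>0 .$$

With this choice the expected cost of finishing the project from $i$ is $2N+\eta^2b_i$. Put $C=2N^2$. Part (c) is immediate.

If a project has ended, then $W\le(N-1)(2N+1.1)<C$ from then on, so $U=0$.

Suppose that no project has ended and at least one is in a starred state. Then $\xi=W-C\ge0.8$. Engaging a starred project ends it. After engaging any other project, the expectation of $(W-C)^+$ is at most

$$\alpha(\xi+2\eta^2\beta)+0.26\,\eta\,(\xi+1.2)\le\xi .$$

Hence $U=W-C$ at all such states.

The remaining states are those of the trigger system, and there $W-C=\eta^2B$. Writing $Q_\nu$ for a move of chain $\nu$ and $i=x_\nu$, we have shown that

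$$P_\nu U=\alpha Q_\nu U+\eta v_i(\eta^2B_\nu+J_i).$$

Put $\Phi=\frac14+\frac14\eta^2B+\eta^4B^2$. Expanding in powers of $B_\nu$ gives the identity

$$\Phi-\alpha Q_\nu\Phi-\eta v_i(\eta^2B_\nu+J_i)=\eta^5(B_\nu-l_i)(B_\nu-l_i').\tag{6}$$

The right side is $0$ for a legal move and at least $\eta^5$ for an illegal one.

By (5) and (6), $\Phi-U$ is the least expected $\alpha$-discounted penalty in the trigger system, when a move is charged the amount (6) and stopping is charged $\Phi-(\eta^2B)^+>1/5$. Likewise $\Phi-P_\nu U$ is the least penalty among strategies that begin with $\nu$. By Lemma 3, at $x$ this is $0$ for $\nu=\nu_{b(y)}$. For any other $\nu$ it is at least $\frac12\alpha^T\eta^5\ge\eta^5/4$. This proves (b). For (a), apply the same estimates at the state $x'$ reached by moving $\nu_1$, and take $z=\Phi(x')$. ∎

**5. Embedding at a defect.** The plan is to turn each engagement of the completion problem into a ticket with a very small chance of an outcome. One or two further projects will pose a choice between two actions. One of these costs a little more but raises the worth of every unused ticket, so it plays the part of giving up.

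Fix a reward satisfying (A), and suppose that outcomes $n$ are in hand. A *trial* is a project that ends in one step. Consider one or two trials with positive costs, whose data are rational affine functions of a small parameter $\lambda\ge0$. Their joint state is a *position* $e$, and $e_0$ is the initial position.

Let $f_\lambda(e)$ be the optimal value when the trials are the only live projects. Let $f_\lambda(e;u)$ be the same value with one more outcome $u$ in hand. The *loss* of an action at $e$ is the amount by which taking it, and then acting optimally, falls short of $f_\lambda(e)$. We require the following for all small $\lambda$.

(F1) At $e_0$ an action $a_1$ has loss $\lambda$ and another action $a_2$ has loss $0$. At each $e\ne e_0$ an action $a(e)$, independent of $\lambda$, has loss $0$. All other losses exceed a fixed positive constant.

A ticket is specified by a rational probability vector $\rho$ on $\{1,\dots,d\}$ and a rational price $\kappa>0$. Its gain at $e$ is

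$$g(e)=\sum_u\rho_uf_0(e;u)-f_0(e)-\kappa .$$

Define recursively $G(e)=\max\{g(e),G(e,a(e))\}$ for $e\ne e_0$. Here $G(e,\text{stop})=0$, and for a trial $a$ the number $G(e,a)$ is the expectation of $G$ at the next position, computed at $\lambda=0$. We call the trials and the ticket a *fork* if (F1) holds and

(F2) $\quad G(e_0,a_2)\le g(e_0)<G(e_0,a_1)$.

LEMMA 5. *If the reward has a defect at $n$, then there is a fork.*

PROOF. All $D_u$ and $h_{uv}$ below are taken at $n$.

*Type* (i). Use one trial, which costs $D_s/2+\lambda$ and yields $s$ or $0$ with equal probabilities. Let $a_1$ be this trial and $a_2$ be stopping. Then (F1) holds. Let $\rho$ be concentrated on $t$, and put $\kappa=D_t+|h_{st}|/2$. Then $g(e_0)=0=G(e_0,a_2)$ and $G(e_0,a_1)=|h_{st}|/4$.

*Types* (ii) *and* (iii). Use two trials, and let $a_k$ be trial $k$. At $\lambda=0$ it yields $s_k$ with probability $q_k$ and $0$ otherwise, at cost $q_k(D_{s_k}-\gamma_k)$. Put $\kappa=\sum\rho_uD_u-\gamma_0$. The parameters, with one further outcome $u^*$, are as follows.

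- In type (ii), take $s_1=s_2=s$ and $u^*=t$. Let $\rho$ be concentrated on $t$, and choose rationals $h_{ss}<\gamma_2<\gamma_0<\gamma_1<h_{st}$.
- In type (iii), take $s_1=u^*=s$ and $s_2=t$. Let $\rho$ be uniform on $\{s,t\}$. With $4\iota=\min(h_{ss},h_{tt})-h_{st}$, put $\gamma_0=\gamma_2=h_{st}+\iota$ and $\gamma_1=h_{st}+3\iota$.

Put $A_k=\sum_u\rho_u\min(\gamma_k,h_{s_ku})$. In both cases

$$0\le h_{s_1s_2}<\gamma_2<\gamma_1<h_{s_1u^*},\qquad A_2<\gamma_0<A_1,\qquad \gamma_2\le\gamma_0<\sum_u\rho_uh_{s_ku}\quad(k=1,2).\tag{7}$$

Since $h_{uv}\le\min(D_u,D_v)$, both costs and $\kappa$ are positive.

For $\lambda>0$, let a success of trial 2 yield $u^*$ in place of $s_2$ with conditional probability

$$\lambda'=\frac{\lambda}{q_1q_2(h_{s_1u^*}-\gamma_1)}.$$

Adjust its cost so that its expected profit, when it is used alone, remains $q_2\gamma_2$. By (7), after either trial the other is strictly profitable. The one exception is that trial 1 is strictly unprofitable after trial 2 has yielded $u^*$. So beginning with trial 1 gains, relative to stopping,

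$$q_1\gamma_1+q_2\gamma_2-q_1q_2\big[(1-\lambda')h_{s_1s_2}+\lambda'h_{s_1u^*}\big]>q_1\gamma_1 .$$

Beginning with trial 2 gives the same expression with $\gamma_1$ in place of $h_{s_1u^*}$. The difference is $\lambda$, which proves (F1).

We now compute $G$ from (7). It equals $\gamma_0$ after two failures, and $0$ after one failure and one success. If only trial $k$ remains, then

$$G=\max\{\gamma_0-q_kA_k,\ (1-q_k)\gamma_0\}$$

when the other trial has failed, and $G=O(q_k)$ when it has succeeded. Therefore, with errors $O(q_1q_2)$,

$$g(e_0)\approx\gamma_0-q_1A_1-q_2A_2,$$

$$G(e_0,a_1)\approx\gamma_0-q_1\gamma_0-q_2A_2,\qquad G(e_0,a_2)\approx\gamma_0-q_1\gamma_0-q_2\gamma_0 .$$

The first formula holds because the profits of the two trials add up to within $O(q_1q_2)$, and an extra outcome $u$ changes the profit of trial $k$ from $q_k\gamma_k$ to $q_k(\gamma_k-h_{s_ku})^+$. Since $A_2<\gamma_0<A_1$, condition (F2) holds for $q_1=q_2^2$ and a small enough rational $q_2$. ∎

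Fix a fork, and put $g_0=g(e_0)$ and $\Theta=G(e_0,a_1)-g_0>0$. Take the completion problem of Lemma 4 and a small $\varepsilon>0$, and set $\lambda=\varepsilon\Theta C$. Modify its projects as follows. An engagement in state $i$ now costs $\varepsilon\kappa c_i$. With probability $\varepsilon c_i$ the project ends with an outcome drawn from $\rho$, which we call a *win*. Otherwise it moves as before, and an ending has outcome $0$.

Let $V(e,x)$ be the value of these projects together with the trials, before any win. The functions $W$ and $U$ keep their meaning from (5). Constants below depend only on the reward and the fork.

LEMMA 6. *If $\varepsilon\Lambda$ is below a suitable positive constant, the following hold for all $x$, with errors $O(\varepsilon^2\Lambda^3)$.*

a. *$V(e_0,x)$ equals $f_\lambda(e_0)+\varepsilon[g_0W(x)+\Theta U(x)]$.*

b. *Engaging project $\nu$ first is worth the same expression with $P_\nu U$ in place of $U$. Any other first action is worth at most that expression with $(W-C)^+$ in place of $U$.*

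PROOF. Put $\psi(e_0,x)=g_0W+\Theta U$, and $\psi(e,x)=G(e)W$ for $e\ne e_0$. Thus $\psi=O(\Lambda)$. We substitute $f_\lambda+\varepsilon\psi$ in the optimality equations for the states before a win, keeping the true values after a win.

After a win with outcome $u$, the true value is $f_\lambda(e;u)+O(\varepsilon\Lambda)$. Indeed, the modified projects may be ignored, their costs are nonnegative, another win has probability at most $\varepsilon\Lambda$, and the reward is bounded. Also, changing $\lambda$ to $0$ changes the data and values of the trials by $O(\varepsilon\Lambda)$.

Hence, with errors $O(\varepsilon^2\Lambda^2)$, engaging $\nu$ in state $i$ gives

$$f_\lambda(e)+\varepsilon\big[c_ig(e)+P_\nu\psi(e,x)\big],\tag{8}$$

while a trial or stopping, denoted by $a$, gives

$$f_\lambda(e)-\text{loss}(e,a)+\varepsilon G(e,a)W(x).\tag{9}$$

Actions whose loss exceeds the constant in (F1) do not attain the maximum when $\varepsilon\Lambda$ is small.

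For $e\ne e_0$, the bracket in (8) is $G(e)W-c_i(G(e)-g(e))$. By the definition of $G(e)$, the maximum of (8) and (9) is $f_\lambda(e)+\varepsilon G(e)W$. This also holds when no modified project is live, since then $W=0$.

For $e=e_0$, the bracket in (8) is $g_0W+\Theta P_\nu U$. In (9) the coefficient of $\varepsilon$ is $g_0W+\Theta(W-C)$ for $a_1$. For $a_2$ it is at most $g_0W$, with equality when $W=0$. By (5) and $P_\nu U\ge0$, the maximum is $f_\lambda(e_0)+\varepsilon\psi(e_0,x)$.

So $f_\lambda+\varepsilon\psi$ satisfies the optimality equations to within $O(\varepsilon^2\Lambda^2)$. Every policy makes at most $\Lambda+3$ decisions in expectation. Summing the errors gives $V=f_\lambda+\varepsilon\psi+O(\varepsilon^2\Lambda^3)$ at all states before a win. This proves (a), and (b) follows from (8) and (9). ∎

The classification now follows.

THEOREM. *Fix a reward $R$ satisfying* (A).

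a. *If $R$ is a prize sum, then the value and an optimal action can be computed in polynomial time, using one linear program per live state.*

b. *Otherwise, deciding whether $V(x)\ge z$ for a given rational $z$ is EXPTIME-complete, and finding an optimal action is EXPTIME-hard. Neither can be done in polynomial time.*

c. *In case* (b) *there is $\delta>0$ such that, for every sufficiently large fixed $N$, no deterministic Turing machine solves either problem in time $O(\ell^{\delta N})$ on instances of length $\ell$ with $N$ projects. Time $\ell^{O(N)}$ suffices.*

PROOF. Part (a) is Lemma 1. The usual linear program for the whole decision process has $\prod(K_\nu+d+1)$ variables, which gives the upper bounds in (b) and (c).

Suppose that $R$ has a defect at $n$. Supply the outcomes $n$ by projects that have already ended, and take a fork from Lemma 5. Given $y$, form the instance of Lemma 6, with $\varepsilon$ a sufficiently small constant multiple of $\eta^5/\Lambda^3$. The construction takes polynomial time. By Lemmas 4(a) and 6(a), with $z$ as in Lemma 4,

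$$b(y)=1\iff V(e_0,x')\ge f_\lambda(e_0)+\varepsilon\big[g_0W(x')+\Theta(z-\eta^5/8)\big].$$

By Lemmas 4(b) and 6(b), the only optimal action at $(e_0,x)$ is to engage $\nu_{b(y)}$.

Suppose next that $R$ has no defect and is not a prize sum. Carry out the same construction for the reward $R'$ of Lemma 2, and add a trial that costs $\pi$ and yields $s$ with certainty. This trial gives no information, so it can always be postponed until just before stopping. The value of the enlarged instance under $R$ is therefore that of the original instance under $R'$. The same holds for the value of engaging any original project first, and stopping is worth no more than before.

We must still exclude engaging the added trial first. Doing so replaces $R'$ by $R(\cdot+s)-\pi$, which is nowhere larger and is strictly smaller at $n+s$. At $\lambda=0$, every optimal policy for the fork alone ends at $n+s$ with positive probability. There are finitely many deterministic policies, so this replacement lowers $f_0(e_0)$ by a positive constant. The modified projects and $\lambda$ affect the comparison by only $O(\varepsilon\Lambda)$. Hence this action is not optimal. Part (b) follows, since $\mathrm P\ne\mathrm{EXPTIME}$.

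For (c), take a language decidable in time $O(r^k)$ on inputs of length $r$. It gives instances $y$ with $|y|=\Theta(r)$ and $H=O(r^k)$, where $\Theta(r)$ denotes order of growth. For large $r$ the reduction takes time $O(r^a)$ and uses at most $a'k$ projects, with constants $a,a'$ independent of $k$. Given $N$, put $k=\lfloor N/a'\rfloor$ and pad with projects that have ended with outcome $0$.

Let $\delta=1/(4aa')$. An algorithm with running time $O(\ell^{\delta N})$ would decide every such language in time $O(r^{a+(k+1)/4})$. For large $N$ this contradicts the time hierarchy theorem of Hartmanis and Stearns (1965). ∎

REMARKS. With a single kind of outcome, the prize sums are exactly the concave rewards satisfying (A). So one increase in the marginal worth of a success makes the problem EXPTIME-complete.

With several outcomes, diminishing returns do not suffice, as the second example of §1 shows. That example would split into two classical problems if each project could yield only one of the two outcomes. Its difficulty comes from uncertainty about which outcome a project will yield.

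The reductions use exponentially small probabilities and differences in value. They do not rule out approximation schemes.
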